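\documentclass[10pt,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\sat}{\mathrm{sat}_{\alpha}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{\LARGE A Short Proof of the $1-1/e-\epsilon$ Guarantee for Cache
Allocation under a Network-Wide Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud-based cache network can move storage among its nodes within a global
budget. Mai, Ioannidis, Pesavento, and Benmohamed designed a distributed game
for this setting. They showed that the penalized problem solved by its
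equilibria approximates the maximum caching gain within $1-1/e-\epsilon$, for
suitable smoothing and penalty parameters. Their proof passes through two
intermediate convex programs and a limit in the penalty parameter. We replace
it by a chain of four elementary inequalities, whose key step is that the
penalty pays for scaling an overspent allocation back to the budget. The proof
gives explicit parameters and, after centralized rounding, an integral
allocation that meets all constraints. It assumes unit-size items, integer
capacities, and a budget exceeding the number of permanent copies. We also give
short proofs that, on a connected network, the equilibria solve the penalized
problem, and that synchronous play with exact gradients converges for step sizes
below an explicit bound. A two-node example shows that the step size bound
stated originally is too large.
\end{abstract}

\begin{IEEEkeywords}
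Caching, approximation guarantee, penalty method, distributed optimization
\end{IEEEkeywords}

\section{Introduction}

When the routers of an information-centric network run as virtual machines,
their storage can be resized as demand shifts. The operator then has one budget
for the whole network, and must decide both how large each cache is and what it
holds. The goal is to maximize the \emph{caching gain} $F$, the routing cost
saved by serving requests before they reach a server. This is NP-hard even when
the cache sizes are fixed \cite{femto,iy}.

Mai et al.~\cite{mai} proposed a distributed algorithm for this problem. It
maximizes a surrogate $U$, which is a smoothed concave version of the gain minus
a quadratic penalty for overspending. Their main result \cite[Thm.~2]{mai} is
that maximizing $U$ approximates the original problem within $1-1/e-\epsilon$,
once the smoothing parameter $\alpha$ is small and the penalty parameter $\mu$
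is large.

The proof in \cite{mai} composes three approximations. The integer problem is
compared with a concave relaxation, using a bound taken from \cite{iy}. That
relaxation is compared with a smoothed one, up to an additive error. Finally,
the smoothed problem is recovered from the penalized one as $\mu\to\infty$. For
finite $\mu$, a maximizer of $U$ may exceed the budget, and this excess is
removed only in the limit.

In this paper we compare a maximizer of $U$ directly with an optimal allocation.
If the maximizer overspends by $\delta$, scaling it back to the budget loses an
amount at most linear in $\delta$. It has already been charged a penalty
quadratic in $\delta$. Completing the square bounds the difference, so there is
no need to estimate $\delta$ at all. Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee by the single chain \eqref{eq:chain}
(Theorem~\ref{thm:main}). It uses no intermediate program, limit, or optimality
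condition. With $n$ nodes, routing cost $C_0$ in the absence of caching, and
$m\ge1$ units of budget beyond the permanent copies, every maximizer of $U$
yields a feasible integral allocation with ratio at least
\[
\Big(1-\frac1e\Big)\,\frac{1-\alpha/8}{1+nC_0/(2\mu m^2)} .
\]
\item We reprove the two results that link this guarantee to the distributed
algorithm on a connected network. The equilibria maximize $U$
(Theorem~\ref{thm:eq}), and synchronous play with exact gradients and a small
enough step size converges to one (Theorem~\ref{thm:conv}). Both follow from one
change of variables.
\item Our step size bound is smaller than the one in \cite[Thm.~3]{mai}. We show
that a correction is needed, since under the original bound the algorithm can
cycle. The approximation guarantee does not involve the step size.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem}
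sets up the model. Section~\ref{sec:round} recalls how to round a fractional
allocation. The three theorems are proved in Section~\ref{sec:distr}. Examples
appear in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

The closest work is \cite{mai}, from which we take the model, the surrogate, and
the algorithm. For fixed cache sizes, Shanmugam et al.~\cite{femto} and
Ioannidis and Yeh \cite{iy} obtain the ratio $1-1/e$ by concave relaxation and
the pipage rounding of Ageev and Sviridenko \cite{as}. We use this rounding too,
and Lemma~\ref{lem:round} is their argument. The factor $1-1/e$ comes from an
inequality of Goemans and Williamson \cite{gw}, and \eqref{eq:exp} below is its
familiar exponential proof with a scale factor inserted.

Scaling is a standard way to repair packing constraints. For example, Sridhar et
al.~\cite{sridhar} apply it to approximate solutions of linear programs before
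rounding. What we add to the analysis of \cite{mai} is the offsetting of the
scaling loss against the penalty, in \eqref{eq:square}.

The game follows the design of Li and Marden \cite{lm13,lm14}. The equilibrium
analysis in \cite{mai} adapts \cite{lm14}. For convergence, one version of
\cite{mai} invokes \cite{lm13}, while another views the algorithm as gradient
projection and invokes \cite{bt}. We make the latter view explicit by recording
cumulative transfers on the links. We then use the classical argument for
paracontracting maps; see Elsner et al.~\cite{ekn}. All of these steps are
proved below.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notational Conventions}
We write $|Y|$ for the sum of the entries of a matrix $Y$, and $\yb_v$ for its
$v$-th row, taken as a column vector. Inequalities between matrices are
entrywise. The Euclidean projection onto a closed convex set $W$ is $[\cdot]_W$.
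Also, $[x]_+=\max\{x,0\}$ and $\kappa=1-1/e$.

\subsection{System Model}
The network $(\cV,\cE)$ is connected and has $n$ nodes. Each link appears in
$\cE$ in both directions, and $\cN_v$ is the set of neighbors of $v$. Items of
unit size form a catalog $\cC$. An allocation is a binary matrix $X$, with
$x_{vi}=1$ if node $v$ stores item $i$. The matrix $X^0$ marks the permanent
copies held by designated servers.

A request $(i,p)$ has rate $\lambda_{(i,p)}$ and follows a simple path $p$ to a
server of $i$. Returning the item over link $(p_{k+1},p_k)$ costs
$w_{p_{k+1}p_k}\ge0$. This cost is saved if one of $p_1,\dots,p_k$ stores $i$.
For each triple $j=(i,p,k)$ with $1\le k<|p|$, put
\[
a_j=\lambda_{(i,p)}w_{p_{k+1}p_k},\qquad P_j=\{(p_1,i),\dots,(p_k,i)\}.
\]
Then $C_0=\sum_j a_j$ is the cost without caching, and the caching gain is
\begin{equation}
F(Y)=\sum_j a_j\Big(1-\prod_{(v,i)\in P_j}(1-y_{vi})\Big).
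\end{equation}
This formula is nondecreasing on $[0,1]^{\cV\times\cC}$.

\subsection{Problem Statement}
Node $v$ can hold at most $\bar c_v\in\mathbb N$ items, and the network at most
$M\in\mathbb N$. Define
\begin{align*}
\Omega&=\{Y\in[0,1]^{\cV\times\cC}: Y\ge X^0,\ \1\T\yb_v\le\bar c_v\ \forall v\},\\
\cD_2&=\{Y\in\Omega:|Y|\le M\},
\end{align*}
and let $\cD_1$ be the set of binary matrices in $\cD_2$. The set $\Omega$ is a
product of convex sets $\Omega_v$, one for each row. The problem is
\[
\text{(MaxCG)}\qquad F^*=\max_{X\in\cD_1}F(X).
\]
We assume throughout that $X^0\in\Omega$ and
\[
m:=M-|X^0|\ge1 .
\]
Otherwise there is at most one feasible allocation, and nothing to optimize.

\section{Centralized Rounding}\label{sec:round}

It suffices to find a good point of $\cD_2$, by the following known fact.

\begin{lemma}[Pipage rounding \cite{as}]\label{lem:round}
From any $Y\in\cD_2$ one can compute, in at most $n|\cC|$ steps, an $X\in\cD_1$
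with $F(X)\ge F(Y)$.
\end{lemma}
\begin{IEEEproof}
While there are two fractional entries $y,y'$, choose such a pair, from a single
row if possible. Consider replacing it by $y+\tau,\ y'-\tau$. Each product in $F$
is affine in $\tau$ or a nonnegative multiple of $(1-y-\tau)(1-y'+\tau)$, so $F$
is convex in $\tau$. We may therefore move in one of the two directions until an
entry becomes integral, without lowering $F$. The total $|Y|$ is unchanged. A
row sum changes only if that row has just one fractional entry, and then it stays
at most the integer $\bar c_v$. If one fractional entry remains at the end, round
it up. This is feasible because $\bar c_v$ and $M$ are integers.
\end{IEEEproof}

\section{Analysis of the Distributed Algorithm}\label{sec:distr}

We recall the surrogate and the game of \cite{mai}, and then prove the three
theorems in the order in which they appear there. The main one,
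Theorem~\ref{thm:main}, needs only Section~\ref{sec:sur} and
Lemma~\ref{lem:round}.

\subsection{The penalized surrogate}\label{sec:sur}
For $\alpha\in(0,1)$, let
\[
\sat(s)=\begin{cases}
s, & s\le1-\frac\alpha2,\\
1-\frac{(1+\alpha/2-s)^2}{2\alpha}, & |s-1|\le\frac\alpha2,\\
1, & s\ge1+\frac\alpha2 .
\end{cases}
\]
This function is nondecreasing and concave, and its derivative is
$1/\alpha$-Lipschitz. Moreover,
\begin{equation}\label{eq:sat}
0\le\sat(s)\le\min\{1,s\}\ \ (s\ge0),\quad \sat(1)=1-\tfrac\alpha8 .
\end{equation}
Write $s_j(Y)=\sum_{(v,i)\in P_j}y_{vi}$ and
$\tilde L(Y)=\sum_j a_j\sat(s_j(Y))$. Let $\delta(Y)=[\,|Y|-M\,]_+$ be the excess
over the budget. For $\mu>0$, the penalized problem is
\begin{equation}\label{eq:pen}
\max_{Y\in\Omega}\ U(Y):=\tilde L(Y)-\frac{\mu}{2n}\,\delta(Y)^2 .
\end{equation}
It has an optimizer because $\Omega$ is compact.

We scale any $Y\in\Omega$ back to the budget by setting
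\begin{equation}\label{eq:scale}
Y^\circ=\theta Y+(1-\theta)X^0,\qquad \theta=\frac{m}{m+\delta(Y)} .
\end{equation}
Then $\theta Y\le Y^\circ\le Y$. Also $Y^\circ\in\cD_2$, since $\Omega$ is convex
and $|Y^\circ|\le|X^0|+\theta(m+\delta(Y))=M$.

\subsection{The potential game}

\subsubsection{Game model}
A state is a pair $(Y,\eb)$ with $Y\in\Omega$, $\eb\in\mathbb R^{\cV}$, and
$\sum_v e_v=|Y|-M$. An action of node $v$ consists of an increment $\hat\yb_v$
with $\yb_v+\hat\yb_v\in\Omega_v$, and a real transfer $\hat e_{v\to u}$ to each
$u\in\cN_v$. The next state is
\begin{equation}\label{eq:dyn}
\begin{aligned}
\tilde\yb_v&=\yb_v+\hat\yb_v,\\
\tilde e_v&=e_v+\1\T\hat\yb_v+\sum_{u\in\cN_v}(\hat e_{u\to v}-\hat e_{v\to u}).
\end{aligned}
\end{equation}
Node $v$ pays\footnote{The sum must include $v$ itself to produce the updates of
\cite{mai}.}
\[
J_v=-\tilde L(\tilde Y)+\frac\mu2\sum_{u\in\cN_v\cup\{v\}}[\tilde e_u]_+^2 .
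\]
A state and an action profile form a \emph{stationary state Nash equilibrium} if
the profile leaves the state unchanged and no node can lower its cost by changing
its own action. By \eqref{eq:dyn}, every increment and every net transfer is then
zero.

\subsubsection{Algorithm description}
Fix constants $c_v^0$ with sum $M$. Start from any $Y\in\Omega$, with
$e_v=\1\T\yb_v-c_v^0$. In each period all nodes apply \eqref{eq:dyn}, with a
common step size $\gamma$ and
\begin{equation}\label{eq:alg}
\begin{aligned}
\yb_v+\hat\yb_v&=\big[\yb_v+\gamma\big(\nabla_{\yb_v}\tilde L(Y)-\mu[e_v]_+\1\big)\big]_{\Omega_v},\\
\hat e_{v\to u}&=\gamma\mu\big([e_v]_+-[e_u]_+\big).
\end{aligned}
\end{equation}

\subsubsection{Change of variables}
Let $f_{vu}$ be the total transferred so far from $v$ to $u$. For $z=(Y,f)$ in
$W=\Omega\times\mathbb R^{\cE}$, define
\begin{align*}
e_v(z)&=\1\T\yb_v-c_v^0+\sum_{u\in\cN_v}(f_{uv}-f_{vu}),\\
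\Psi(z)&=-\tilde L(Y)+\frac\mu2\sum_v[e_v(z)]_+^2 .
\end{align*}
The function $\Psi$ is convex and continuously differentiable. Since the network
is connected, as $f$ varies, $\eb(z)$ ranges over all vectors with sum $|Y|-M$.
Thus every state is represented by some $z$.

An action of $v$ simply adds to its own block $(\yb_v,(f_{vu})_{u\in\cN_v})$ of
$z$. Its cost $J_v$ is the new value of $\Psi$, up to terms that $v$ does not
affect. Finally, differentiating $\Psi$ shows that \eqref{eq:alg} is the
iteration
\begin{equation}\label{eq:T}
z\mapsto T(z):=[z-\gamma\nabla\Psi(z)]_W,
\end{equation}
started at $f=0$.

\subsection{Equilibria, approximation, and convergence}

\begin{theorem}\label{thm:eq}
For $z=(Y,f)\in W$, the following are equivalent.
\begin{itemize}
\item[(i)] $(Y,\eb(z))$ is the state of a stationary state Nash equilibrium.
\item[(ii)] $z$ minimizes $\Psi$ over $W$.
\item[(iii)] $Y$ solves \eqref{eq:pen}, and $[e_v(z)]_+=\delta(Y)/n$ for all $v$.
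\end{itemize}
\end{theorem}
\begin{IEEEproof}
Under (i), the equilibrium actions take $z$ to a point $z'$ that has the same
state and at which no single block can lower $\Psi$. Summing the first-order
conditions of the blocks gives $\nabla\Psi(z')\T(x-z')\ge0$ for all $x\in W$. By
convexity $z'$ is a minimizer, and $\Psi(z)=\Psi(z')$. Conversely, under (ii) the
zero actions form an equilibrium.

For fixed $Y$, the Cauchy--Schwarz inequality gives
\[
\sum_v[e_v]_+^2\ge\frac1n\Big(\sum_v[e_v]_+\Big)^2\ge\frac{\delta(Y)^2}{n}.
\]
Equality holds throughout exactly when all $[e_v]_+$ equal $\delta(Y)/n$, as they
do for constant $\eb$. Hence $\min_f\Psi(Y,f)=-U(Y)$, and (ii) is equivalent to
(iii).
\end{IEEEproof}

We come to the main result.

\begin{theorem}\label{thm:main}
For $\alpha\in(0,1)$ and $\mu>0$, put
\[
\eta=\frac{nC_0}{2\mu m^2},\qquad \rho=\Big(1-\frac1e\Big)\frac{1-\alpha/8}{1+\eta}.
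\]
Every optimizer $Y$ of \eqref{eq:pen} satisfies
\[
F(Y)\ge F(Y^\circ)\ge\rho F^*,
\]
and rounding $Y^\circ$ gives $X\in\cD_1$ with $F(X)\ge\rho F^*$. For any
$\epsilon>0$, we have $\rho>1-1/e-\epsilon$ whenever
\begin{equation}\label{eq:par}
\alpha\le4\epsilon\quad\text{and}\quad\mu\ge\frac{nC_0}{\epsilon m^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X^*$ solve (MaxCG). Write $\delta=\delta(Y)$ and $g=\theta\tilde L(Y)$, so
that $0\le g\le C_0$. We claim that
\begin{equation}\label{eq:chain}
\begin{aligned}
\big(1-\tfrac\alpha8\big)F^*&\le U(X^*)\le U(Y)\\
&\le(1+\eta)\,g\le\frac{1+\eta}{\kappa}\,F(Y^\circ).
\end{aligned}
\end{equation}
The first inequality holds because $X^*$ pays no penalty, and each $j$ that
contributes to $F(X^*)$ has $\sat(s_j(X^*))\ge1-\alpha/8$. The second is the
optimality of $Y$. For the third, use $\tilde L(Y)=g(1+\delta/m)$ and complete
the square in $\delta$:
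\begin{equation}\label{eq:square}
U(Y)=g+\frac{g\delta}{m}-\frac{\mu\delta^2}{2n}
\le g+\frac{ng^2}{2\mu m^2}\le(1+\eta)g .
\end{equation}
For the fourth, let $x=\theta\,\sat(s_j(Y))$. By \eqref{eq:sat} and
$\theta Y\le Y^\circ$, we have $0\le x\le\min\{1,s_j(Y^\circ)\}$. Hence
\begin{equation}\label{eq:exp}
1-\prod_{(v,i)\in P_j}(1-y^\circ_{vi})\ge1-e^{-x}\ge\kappa x,
\end{equation}
by $1-y\le e^{-y}$ and the concavity of $1-e^{-x}$ on $[0,1]$. Multiplying by
$a_j$ and summing gives $F(Y^\circ)\ge\kappa g$, which completes
\eqref{eq:chain}.

Monotonicity gives $F(Y)\ge F(Y^\circ)$, and Lemma~\ref{lem:round} gives $X$.
Under \eqref{eq:par}, both $\alpha/8$ and $\eta$ are at most $\epsilon/2$, so
$\rho\ge\kappa(1-\epsilon)>\kappa-\epsilon$.
\end{IEEEproof}

\begin{rem}
Since $F(Y^\circ)\le F(X)\le F^*$, the chain also compares the optimal values of
the two problems:
\[
\big(1-\tfrac\alpha8\big)F^*\le\max_\Omega U\le\frac{1+\eta}{\kappa}\,F^* .
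\]
In addition, $U(Y)\ge0$ gives $\delta(Y)^2\le2nC_0/\mu$, and
$\tilde L(Y)\ge U(Y)\ge\max_{\cD_2}\tilde L$. So every limit point of optimizers
as $\mu\to\infty$ maximizes $\tilde L$ over $\cD_2$. This recovers
\cite[Cor.~1]{mai}, which our proof does not need.
\end{rem}

It remains to show that the algorithm reaches an equilibrium. Let $\ell$ be the
largest number of links on a request path, and let $\Delta=\max_v|\cN_v|$.

\begin{theorem}\label{thm:conv}
Run \eqref{eq:alg} synchronously, with exact gradients and
\begin{equation}\label{eq:step}
0<\gamma<\frac2K,\qquad K:=\frac{\ell C_0}{\alpha}+\mu\big(|\cC|+4\Delta\big).
\end{equation}
Then the states and actions converge to a stationary state Nash equilibrium. In
particular, $Y(t)$ converges to an optimizer of \eqref{eq:pen}.
\end{theorem}
\begin{IEEEproof}
We first show that, for $z,z'\in W$ and $d=z-z'$,
\begin{equation}\label{eq:para}
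\begin{gathered}
\|T(z)-T(z')\|\le\|d\|,\\
\text{with equality only if }T(z)-T(z')=d .
\end{gathered}
\end{equation}
Let $b_j$ and $b_v$ be the gradients of the affine functions $s_j$ and $e_v$.
Each term of $\Psi$ is a convex function of one of these. Taking difference
quotients of the scalar derivatives gives $\nabla\Psi(z)-\nabla\Psi(z')=Hd$,
where
\[
H=\sum_jh_jb_jb_j\T+\sum_vh_vb_vb_v\T
\]
for some $h_j\in[0,a_j/\alpha]$ and $h_v\in[0,\mu]$. Here $\|b_j\|^2\le\ell$. The
Gram matrix of the $b_v$ has diagonal entries $|\cC|+2|\cN_v|$, entries $-2$ for
neighbors, and zeros elsewhere. Its norm is thus at most $|\cC|+4\Delta$, and
$0\preceq H\preceq KI$.

The symmetric matrix $I-\gamma H$ therefore has its eigenvalues in $(-1,1]$, so
it either fixes $d$ or strictly shortens it. Likewise, projection either
preserves the difference of two points or strictly shortens it, by the standard
inequality $\|[x]_W-[x']_W\|^2\le([x]_W-[x']_W)\T(x-x')$. This proves
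\eqref{eq:para}.

The fixed points of $T$ are the minimizers of $\Psi$ over $W$. One of them,
$z^*$, exists by Theorem~\ref{thm:eq}(iii). By \eqref{eq:para}, $\|z(t)-z^*\|$ is
nonincreasing, with some limit $r$, so $z(t)$ has a limit point $\bar z$. Both
$\bar z$ and $T(\bar z)$ are at distance $r$ from $z^*$, and the equality case
gives $T(\bar z)=\bar z$. Then $\|z(t)-\bar z\|$ is nonincreasing too, and so it
tends to zero. The actions $z(t+1)-z(t)$ tend to zero, and
Theorem~\ref{thm:eq} finishes the proof.
\end{IEEEproof}

\begin{corollary}
Assume \eqref{eq:par} and the hypotheses of Theorem~\ref{thm:conv}. For all large
$t$, the point $Y(t)^\circ\in\cD_2$ and its rounding in $\cD_1$ have gain at
least $(1-1/e-\epsilon)F^*$.
\end{corollary}
\begin{IEEEproof}
The map $Y\mapsto F(Y^\circ)$ is continuous, so $F(Y(t)^\circ)$ tends to a limit
of at least $\rho F^*$. Now use $\rho>1-1/e-\epsilon$ and
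Lemma~\ref{lem:round}. The case $F^*=0$ is trivial.
\end{IEEEproof}

\begin{rem}
At equilibrium $\delta(Y)=n[e_v]_+$, so a node that knows $n$ and $m$ can apply
\eqref{eq:scale} to its own row without communication. The rounding is
centralized. Like the theorems of \cite{mai}, ours do not cover the sampled
gradients or the eviction heuristic suggested there for implementation.
\end{rem}

\section{Examples}\label{sec:ex}

\paragraph{The guarantee at practical parameters}
The experiments in \cite{mai} use $\alpha=0.2$, $\mu\ge C_0/4$, and one server
per item, so that $m=M-|\cC|$ and $\eta\le2n/m^2$. With these parameters and the
integer budgets listed there, Theorem~\ref{thm:main} gives $\rho>0.58$ for
Abilene ($n=9$, $m=18$) and $\rho>0.60$ for GEANT ($n=22$, $m=44$). For the other
seven topologies it gives $\rho>0.61$.

\paragraph{The original step size bound}
In \cite[Thm.~3]{mai}, convergence is asserted for all
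$\gamma<2/(C_0/\alpha+2\mu)$. This fails for every $\alpha\in(0,1)$, even with
$\mu/C_0$ arbitrarily large.

Choose an integer $k>1/\alpha$ and let $N=2k+4$. A node $u$ requests each of $N$
items at rate $1$ from a server $s$, over one link of cost $1$. Set
$\bar c_u=\bar c_s=N$, $M=N+1$, $c_u^0=1$, and $c_s^0=N$. Then $C_0=N$ and
$F^*=1$. Take $\mu=kN/2$ and $\gamma=1/(kN)$, so that
\[
\gamma\,(C_0/\alpha+2\mu)=1+\frac1{k\alpha}<2 .
\]
Start with the cache at $u$ empty. By symmetry $y_{ui}=x/N$ for all $i$, where
$x=F(Y)$. While $x\le2$, all terms of $\tilde L$ are in their linear range, and
the updates read
\begin{align*}
\tilde x&=\big[x+\tfrac1k-\tfrac N2[e_u]_+\big]_+,\\
\tilde e_u&=e_u+\tilde x-x-[e_u]_++[e_s]_+,\\
\tilde e_s&=e_s+[e_u]_+-[e_s]_+ .
\end{align*}
Hence $(x,e_u,e_s)=(t/k,\,t/k-1,\,0)$ for $0\le t\le k+1$. At $t=k+2$ the state
is $(0,\,-1-1/k,\,1/k)$, and at $t=k+3$ it equals the state at $t=1$. The
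algorithm cycles, and its gain is zero once in every cycle.

\section{Conclusions}\label{sec:concl}

The $1-1/e-\epsilon$ guarantee for cache allocation under a global budget follows
from one comparison with an optimal allocation, because the quadratic penalty
offsets the cost of restoring the budget up to a factor $1+\eta$. The argument
gives explicit parameters and a feasible allocation for every finite penalty.
With exact gradients and the corrected step size \eqref{eq:step}, the distributed
algorithm converges to a point where this guarantee applies. A natural next step
is to carry the analysis over to sampled gradients and distributed rounding.

\end{document}
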